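# Distant Relatives: Optimal Low-rank Bounds for the Fréchet, Gumbel and Weibull Tricks

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturb-and-MAP methods bound a log partition function by adding random noise to a model, maximizing, and averaging the maxima. The Fréchet, Gumbel and Weibull tricks are three ways of averaging. All are exact with full-rank noise, but it has been unclear how accurate any of them can be when each noise term involves only $k$ of the $n$ variables. We study the smallest worst-case gap over all such perturbations and find three different laws. If $k\to\infty$ and $k=n^{o(1)}$, the optimal gap is $\Theta(\ln n)$ for Fréchet tricks, $n^{1/2+o(1)}$ for the Gumbel trick, and $n^{1-o(1)}$ for Weibull tricks. In particular, for every $\epsilon>0$ there is a perturbation of constant order whose expected MAP value is within $O(n^{1/2+\epsilon})$ of the log partition function of every model, and no constant order achieves $\epsilon=0$. A single MAP call with this perturbation gives an estimate of the same accuracy, and a sample whose KL divergence from the Gibbs distribution is $O(n^{1/2+\epsilon})$.

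## 1 Introduction

A potential function $\phi$ on a finite set $\mathcal X$ defines the Gibbs distribution $p(x)=e^{\phi(x)}/Z$. Computing the partition function $Z$ and sampling from $p$ are basic tasks in machine learning and statistical physics. The Gumbel trick reduces both to maximum a posteriori (MAP) inference by adding independent noise to every configuration. For a model with $n$ variables this takes exponentially many noise terms. One therefore uses *low-rank* perturbations, in which each term involves only a few variables, and obtains bounds on $\ln Z$ in place of its value (Hazan & Jaakkola, 2012).

Balog et al. (2017) placed the Gumbel trick in a family indexed by $\alpha>-1$, in which the perturbed MAP value $U$ is averaged as $-\frac1\alpha\ln\mathbb E e^{-\alpha U}$. Negative $\alpha$ gives the Fréchet tricks, $\alpha=0$ the Gumbel trick, and positive $\alpha$ the Weibull tricks, which include the Exponential trick. They derived low-rank bounds from each member, and left open when one member is better than another.

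Behind their question lies a more basic one: how tight can a low-rank bound be? We address both in the worst case over models, optimizing over all perturbations of a given interaction order. The paper contributes:

1. A separation of the three tricks, whose optimal gaps grow with exponents $0$, $1/2$ and $1$ in $n$ (Section 2).
2. Perturbations attaining these exponents. The main one has constant order and makes the expected MAP value accurate to $O(n^{1/2+\epsilon})$ on every model (Section 3).
3. Lower bounds that hold for every perturbation, however its coefficients are distributed or correlated (Section 4).
4. Guarantees for estimation and sampling from a single MAP call (Section 5).

**Background and related work.** Papandreou & Yuille (2011) proposed sampling with low-order perturbations. Hazan & Jaakkola (2012) and Hazan et al. (2013; 2016) obtained bounds on $\ln Z$ and concentration results. The tightness of unary perturbations was studied for uniform distributions on sets by Barvinok & Samorodnitsky (2007), and for log-supermodular models by Shpakova & Bach (2016). Applying the unary bounds to blocks of $k$ variables gives a gap of $O(n\ln(2k)/k)$, as we check in Section 3.1. We know of no earlier perturbation of constant order with gap $o(n)$, and of no lower bound covering all perturbations of an order $k\ge2$.

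Hashing gives another reduction from counting to optimization (Stockmeyer, 1983). The WISH algorithm (Ermon et al., 2013) approximates $Z$ within a constant factor by combining MAP calls under random parity constraints. The constraints can be shortened (Zhao et al., 2016; Meel & Akshay, 2020), but their length still grows with $n$ unless new variables are added to the model. We add no variables. Our Fréchet construction is a simple variant of WISH that uses subset-sum hashing (see Impagliazzo & Naor, 1996).

Our Gumbel construction needs further tools. The step that splits large coefficients into digits, guesses the carries and sums squares goes back to Behrend (1946), and appears in this form in Abboud et al. (2014). Iterating it is the idea of Rankin (1961); see also Hambardzumyan et al. (2023). Our treatment of parities modulo powers of two follows the theory of modulus amplification (Beigel & Tarui, 1994). The new step uses the Sauer–Shelah lemma to make the model's own variables supply the guessed carries.

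## 2 The Optimal Gap of a Trick

This section defines the quantity of interest and states the main theorem.

**Notation.** Let $\mathcal X=\{0,1\}^n$. A potential is any $\phi:\mathcal X\to[-\infty,\infty)$ that is not identically $-\infty$, and $Z=\sum_xe^{\phi(x)}$. Gumbel variables $\gamma$ have scale $1$ and mean $0$. They satisfy $\mathbb P(\gamma>s)\le e^{-s}$ and $\mathbb Ee^{-\alpha\gamma}=e^{\alpha\kappa_\alpha}$, where $\kappa_\alpha=c+\frac1\alpha\ln\Gamma(1+\alpha)$, $\kappa_0=0$, and $c$ is Euler's constant. We write $\ell_k=1+\ln(1+k)$.

### 2.1 Perturbations of Order $k$

**Definition 1.** A *perturbation of order $k$* is a random real polynomial $\xi$ of degree at most $k$ on $\mathcal X$, whose law does not depend on $\phi$. Equivalently, it is a random sum of terms that each depend on at most $k$ variables. Put
$$U=\max_x\{\phi(x)+\xi(x)\},\qquad \mathcal U_\alpha(\phi)=-\tfrac1\alpha\ln\mathbb Ee^{-\alpha U},\qquad \mathcal U_0(\phi)=\mathbb EU .$$
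We say that $\xi$ has *gap at most $\Delta$* for the trick $\alpha$ if
$$\ln Z\le\mathcal U_\alpha(\phi)\le\ln Z+\Delta\qquad\text{for every }\phi. \tag{1}$$
The *optimal gap* $\Delta_\alpha(n,k)$ is the infimum of such $\Delta$ over all perturbations of order $k$.

The upper bound $\mathcal U(\alpha)$ of Balog et al. (2017) is the case $\xi(x)=\sum_i(\gamma_i(x_i)+\kappa_\alpha)$. Adding a constant to $\xi$ adds that constant to $\mathcal U_\alpha$. So to bound the optimal gap by $\Delta$, it suffices to confine $\mathcal U_\alpha(\phi)-\ln Z$ to any fixed interval of length $\Delta$. For the same reason, $\Delta_\alpha(n,k)$ is also the optimal gap for lower bounds on $\ln Z$.

### 2.2 Comparing Tricks

With full rank, $\Delta_\alpha(n,n)=0$ for every $\alpha>-1$. With low rank the tricks behave very differently.

**Theorem 2.** *Fix $\alpha>-1$ and let $n$ be large. Implied constants may depend on $\alpha$ and on any parameter declared fixed.*

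**Fréchet** ($\alpha<0$). *For $2\le k\le\sqrt n/4$,*
$$(1+\alpha)\ln\Big\lfloor\frac{\sqrt n}{4k}\Big\rfloor-\frac{\ln3}{|\alpha|}\ \le\ \Delta_\alpha(n,k)\ \le\ \frac3{|\alpha|}\ln(2n+2).$$

**Gumbel** ($\alpha=0$).

1. *$\Delta_0(n,2)=\Theta(n)$.*
2. *For fixed $k$, $\Delta_0(n,k)=\Omega(n^{1/2+1/(2k+2)})$. For a fixed integer $j\ge2$ and $k\ge2^{4j+12}$, $\Delta_0(n,k)=O(n^{1/2+2/j}\ln^4n)$.*
3. *For all $k\ge 1$, $\Delta_0(n,k)\ge\sqrt n/(90k^2)-1$. For $k\ge\ln^5n$, $\Delta_0(n,k)=O(\sqrt n\ln^7n)$.*

**Weibull** ($\alpha>0$). *For $1\le k\le n$,*
$$\Omega(n/k)-O(\ln n)\ \le\ \Delta_\alpha(n,k)\ \le\ O\big(n\ln(2k)/k\big).$$

The upper bounds are Propositions 5, 6 and 11, and the lower bounds are Propositions 13–15. The growth rates are the same for variables with any fixed number of states. For the upper bounds, encode the states in binary. For the lower bounds, use only two states.

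*Table 1. The optimal gap $\Delta_\alpha(n,k)$. A tilde hides powers of $\ln n$.*

| Trick | $k=2$ | Fixed $k\ge3$ | $k=\lceil\ln^5n\rceil$ |
|---|---|---|---|
| Fréchet | $\Theta(\ln n)$ | $\Theta(\ln n)$ | $\Theta(\ln n)$ |
| Gumbel | $\Theta(n)$ | $\Omega(n^{1/2+1/(2k+2)})$ and $O(n^{1/2+O(1/\ln k)})$ | $\tilde\Theta(\sqrt n)$ |
| Weibull | $\Theta(n)$ | $\Theta(n)$ | $\tilde\Theta(n)$ |

The separation comes from how each average treats a draw of $\xi$ on which $U$ is far too small. A Fréchet average nearly ignores such draws, so a perturbation need only succeed with inverse-polynomial probability. A plain expectation tolerates them if they are rare. A Weibull average penalizes them exponentially.

## 3 Constructing Low-rank Perturbations

We begin with two elementary facts. The first is the level-set decomposition behind WISH. Longer proofs for this section are in Appendix A.

**Lemma 3.** *For every $\phi$ there is a nonempty $S\subseteq\mathcal X$ with $\min_S\phi\ge\ln Z-\ln|S|-\ln(n+1)$.*

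*Proof.* Let $w_1\ge w_2\ge\cdots$ be the values of $e^\phi$, and let $N$ maximize $Nw_N$. Then $Z\le Nw_N\sum_{i\le2^n}1/i\le(n+1)Nw_N$. Take the $N$ heaviest configurations. ∎

**Lemma 4.** *Partition the variables into $n'$ blocks $B$ of size at most $k$, and let all $\gamma_B(x_B)$ be independent Gumbel variables. Then*
$$\mathbb E\ln\sum_x\exp\Big(\phi(x)+\sum_B\gamma_B(x_B)\Big)\le\ln Z+n'\ell_k .$$

*Proof.* Put $\tau=k\ln2$, and bound $\gamma_B(x_B)\le\min\{\gamma_B(x_B),\tau\}+\max_y(\gamma_B(y)-\tau)_+$. The last term does not depend on $x$ and has mean at most $2^ke^{-\tau}=1$. Also $\mathbb Ee^{\min\{\gamma,\tau\}}\le1+\tau\le1+k$. Jensen's inequality gives the claim. ∎

### 3.1 Block Perturbations for Weibull Tricks

**Proposition 5.** *For $\alpha\ge0$, $\Delta_\alpha(n,k)\le\lceil n/k\rceil(\ell_k+\kappa_\alpha)$.*

*Proof.* Take $\xi=\sum_B(\gamma_B(x_B)+\kappa_\alpha)$ with $\lceil n/k\rceil$ blocks. Treating each block as one variable, $\mathcal U_\alpha\ge\ln Z$ by Balog et al. (2017, Proposition 4) for $\alpha>0$, and by Hazan & Jaakkola (2012) for $\alpha=0$. Jensen's inequality gives $\mathcal U_\alpha\le\mathbb EU$, which Lemma 4 bounds. ∎

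### 3.2 Pairwise Perturbations for Fréchet Tricks

A *$t$-bit hash* is a random set $V\subseteq\mathcal X$ such that the events $\{x\in V\}$ are pairwise independent with probability $2^{-t}$. For a fixed set $S$, the count $|S\cap V|$ then has mean $2^{-t}|S|$ and variance at most its mean.

The *subset-sum hash* is $V=\{x:2^t\text{ divides }h(x)\}$, where $h(x)=a_0+\sum_la_lx_l$ and the $a_l$ are independent and uniform in $\{0,\dots,2^t-1\}$. For $x\ne x'$, the difference $h(x)-h(x')$ is uniform modulo $2^t$, and $a_0$ makes $h(x)$ uniform and independent of it modulo $2^t$. So this is a $t$-bit hash. On $V$ the quotient $h(x)/2^t$ lies in $\{0,\dots,n\}$.

**Proposition 6.** *For $\alpha=-\beta\in(-1,0)$, $\Delta_\alpha(n,2)\le\frac3\beta\ln(2n+2)$.*

*Proof.* Draw $t$ and $u$ independently and uniformly from $\{0,\dots,n\}$, draw $h$ as above, and set
$$\xi(x)=t\ln2-n\,(h(x)-2^tu)^2 .$$
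Then $e^{\xi(x)}\le2^t\mathbb 1\{x\in V\}+1$, so $\mathbb Ee^U\le2Z$. By Jensen's inequality, $\mathcal U_\alpha\le\ln(2Z)$.

Take $S$ from Lemma 3. With probability $1/(n+1)$ we have $t=\lfloor\log_2|S|\rfloor$. Then $|S\cap V|$ has mean at least $1$, so by the second moment method it is nonzero with probability at least $1/2$. Given this, $u$ is the quotient of some $x\in S\cap V$ with probability at least $1/(n+1)$. In that case $U\ge\ln Z-\ln(2n+2)$. Hence
$$\mathcal U_\alpha\ge\ln Z-\ln(2n+2)-\tfrac1\beta\ln\big(2(n+1)^2\big).$$
The two bounds differ by at most $\frac1\beta\ln\big(8(n+1)^3\big)$. ∎

For $\beta\le1/2$ the same estimates give $\mathbb Ee^{2\beta U}\le16(n+1)^5(\mathbb Ee^{\beta U})^2$. Polynomially many MAP calls therefore suffice to evaluate this bound.

### 3.3 Constant-order Perturbations for the Gumbel Trick

The previous perturbation guesses $t$ and $u$ and is usually wrong, which ruins $\mathbb EU$. We will let the maximization make the guesses. We first express the guesses as auxiliary bits, and then simulate those bits by polynomials in $x$.

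For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients.

**Definition 7.** A hash $V$ has *$(d_0,R_0,\Lambda_0)$-certificates* if every realization admits an integer polynomial $P(x,z)$ in $x$ and $R_0$ further bits $z$ such that:

- $P$ has degree at most $d_0$, and $\|P\|\le\Lambda_0$;
- $P\ge0$ on binary inputs;
- $x\in V$ if and only if $P(x,z)=0$ for some binary $z$.

The square $(h(x)-2^tu)^2$, with $u$ written in binary, is a certificate. Its coefficients can be exponentially large, however, whereas our simulated bits have only inverse-polynomial precision at constant order. The next lemma reduces the coefficients.

**Lemma 8.** *For large $n$ and every $1\le t\le n$, there are $t$-bit hashes with certificates satisfying either of the following:*

*(a) $d_0=2^j$, $R_0=O(n^{1/j}\ln n)$ and $\Lambda_0=n^{2^{j+2}}$, for any fixed integer $j\ge2$;*

*(b) $d_0=O(\ln n)$, $R_0=O(\ln^2n)$ and $\ln\Lambda_0=O(\ln^2n)$.*

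For $0\le i\le\lfloor\log_2n\rfloor$, draw independent $2^i$-bit hashes $V_i$ with certificates $P_i$. Give each a switch $\sigma_i\in\{0,1\}$, write $b=(\sigma_i,z_i)_i$, and define
$$G(x,b)=\sum_i(2^i\ln2)\,\sigma_i\big(1-P_i(x,z_i)\big).$$
Since $P_i$ takes nonnegative integer values,
$$G(x,0)=0,\qquad G^*(x):=\max_{b\text{ binary}}G(x,b)=\sum_i(2^i\ln2)\,\mathbb 1\{x\in V_i\}. \tag{2}$$
The vector $b$ has $R=(1+\lfloor\log_2n\rfloor)(R_0+1)$ bits. The polynomial $G$ has degree at most $d=d_0+1$, and $2^d\|G\|\le M:=2^{d+2}n\Lambda_0$.

To allow real arguments $B\in\mathbb R^R$ in place of $b$, we penalize non-binary values:
$$\Psi(B)=4\sum_{i=1}^RB_i^2(1-B_i)^2,\qquad \hat G(x,B)=G(x,B)-M^2\big(\Psi(B)+\Psi(B)^d\big).$$

**Lemma 9.** *For all $x\in\mathcal X$ and $B\in\mathbb R^R$, $\hat G(x,B)\le G^*(x)+1$. If $b$ is binary and $\|B-b\|_\infty\le1/(8MR)$, then $\hat G(x,B)\ge G(x,b)-1$.*

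The bits will be read from random linear forms
$$y_i(x)=\frac1m\sum_{l=1}^nw_{il}(2x_l-1),\qquad i=1,\dots,R,$$
where $m$ is a positive integer and the $w_{il}$ are independent uniform signs. If $m\gg\sqrt n$, these forms are close to $0$ at any given point. Yet any large set contains a point at which they are close to any desired binary pattern.

**Lemma 10 (Steering Lemma).** *Let $\varepsilon>0$. Each of the following holds with probability at least $1-2R\exp(-\varepsilon^2m^2/(2n))$.*

*(a) For a fixed $x$, $\|y(x)\|_\infty\le\varepsilon$.*

*(b) For a fixed $b\in\{0,1\}^R$ and a fixed $S'\subseteq\mathcal X$ with $|S'|\ge(n+1)^{mR}$, some $x\in S'$ has $\|y(x)-b\|_\infty\le\varepsilon$.*

Thus $R$ auxiliary bits cost $mR\ln(n+1)$ in entropy, with $m$ somewhat larger than $\sqrt n$. This is the source of the square root.

It remains to sharpen the bits. The polynomial $g(y)=3y^2-2y^3$ satisfies $g(1-y)=1-g(y)$, and $|g(y)|\le4y^2$ for $|y|\le1/2$. Given $\varepsilon\in[1/(4n),1/8]$, put
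$$\lambda=\frac{\ln(8MR)}{\ln(1/(4\varepsilon))}\ge1,\qquad s=\lceil\log_2\lambda\rceil,\qquad D=3^s\le3\lambda^{1.6}.$$
The $s$-fold iterate $g^{\circ s}$ has degree $D$, and for $b\in\{0,1\}$,
$$|y-b|\le\varepsilon\quad\Longrightarrow\quad|g^{\circ s}(y)-b|\le(4\varepsilon)^{2^s}\le\frac1{8MR}. \tag{3}$$
Finally, set
$$W=3M^2(4R)^d(3n)^{4dD},\qquad m=\big\lceil\varepsilon^{-1}\sqrt{2n\ln(8RW)}\big\rceil,$$
$$J=\big\lceil mR\log_2(n+1)+R+\log_2(16W)\big\rceil .$$

> **Algorithm 1. A perturbation for the Gumbel trick**
>
> **Input:** a hash family from Lemma 8, and a precision $\varepsilon$.
>
> 1. Draw the hashes $V_i$ and form $\hat G$ from their certificates.
> 2. Independently, draw the signs $w_{il}$ and form $y_1,\dots,y_R$.
> 3. Return $\xi(x)=\hat G\big(x,\,g^{\circ s}(y_1(x)),\dots,g^{\circ s}(y_R(x))\big)$.

**Proposition 11.** *Algorithm 1 returns a perturbation of order at most $4dD$ with $|\xi|\le W$. For every $\phi$,*
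$$\mathbb Ee^U\le2enZ,\qquad\mathbb P(U<\ln Z-2J)\le\frac1{2W}. \tag{4}$$
*Consequently $\Delta_0(n,4dD)\le3J$. In particular, for large $n$:*

- *With Lemma 8(a) and $\varepsilon=n^{-1/j}/4$, the order is at most $2^{4j+12}$ and $J=O(n^{1/2+2/j}\ln^4n)$.*
- *With Lemma 8(b) and $\varepsilon=1/8$, the order is at most $\ln^5n$ and $J=O(\sqrt n\ln^7n)$.*

## 4 Limits of Low-rank Perturbations

We now show that the exponents obtained above cannot be improved. Full proofs are in Appendix B.

Here and in that appendix, relabel $\mathcal X$ as $\{-1,1\}^n$ and let $X$ be uniform on it. Norms $\|f\|_r$ refer to the uniform distribution, and
$$A(f)=\ln\mathbb E_Xe^{f(X)} .$$

### 4.1 Random Subcubes

Our main test models clamp most variables at random and leave the others uniform. Let $I$ contain each coordinate independently with probability $\delta$, independently of $X$, and put
$$C=\{x:x_i=X_i\text{ for all }i\notin I\}.$$
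Then $\mathbb E\ln|C|=\delta n\ln2$, so a valid perturbation must take a large value somewhere in $C$. The next lemma says that, after a little noise, any point chosen from $C$ is within KL divergence $O(\delta^2n)$ of uniform. For small $\delta$ this is much less than $\delta n$.

**Lemma 12 (Smoothing Lemma).** *Let $Y\in C$ be any function of $(X,I)$. For $0<\rho<1$, obtain $Y^\rho$ by flipping each coordinate of $Y$ independently with probability $(1-\rho)/2$.*

*(a) For every $f$, $\ \mathbb Ef(Y^\rho)\le A(f)+2\delta^2n/(1-\rho)$.*

*(b) If $f$ has degree at most $k$, and $r\ge(k+1)\delta^2n$ is a positive even integer, then $\mathbb Ef(Y)\le e^2\|f\|_{2r}$.*

### 4.2 Weibull Tricks

For $\alpha>0$, condition (1) yields a polynomial that is large on random subcubes and has exponential tails on both sides. Lemma 12(b) shows that these properties conflict unless the gap is large.

**Proposition 13.** *For $\alpha>0$ and $a=\min\{\alpha,1\}$,*
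$$\Delta_\alpha(n,k)\ge\frac{an}{1350(k+1)}-\ln(n+1)-O_\alpha(1).$$

Thus, for $k=o(n/\ln n)$, the Weibull bound of Balog et al. (2017) applied to blocks is optimal up to a factor $O(\ln 2k)$.

### 4.3 The Gumbel Trick

For $\alpha=0$, condition (1) controls the lower tail of $\xi$ only in $L^1$. This still gives three lower bounds.

**Proposition 14.**

*(a) $\Delta_0(n,2)\ge n/600-\ell_n$.*

*(b) For fixed $k$, $\Delta_0(n,k)=\Omega(n^{1/2+1/(2k+2)})$.*

*(c) For all $k\ge1$, $\Delta_0(n,k)\ge\sqrt n/(90k^2)-1$.*

Part (c) uses only uniform distributions on subcubes and on pairs of points. These are pairwise models with hard constraints, so (c) holds even if accuracy is required only on such models.

### 4.4 Fréchet Tricks

**Proposition 15.** *For $\alpha=-\beta\in(-1,0)$ and $1\le k\le\sqrt n/4$,*
$$\Delta_\alpha(n,k)\ge(1-\beta)\ln\big\lfloor\sqrt n/(4k)\big\rfloor-\frac{\ln3}{\beta}.$$

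This is the only result here that relies on the recent proof of the asymptotic Gotsman–Linial conjecture (OpenAI, 2026).

## 5 Advantages of the Gumbel Trick

Fréchet tricks have the smallest gap, but the average in Proposition 6 can be dominated by rare draws. A small Gumbel gap also controls the maximizing configuration. The following statement extends Proposition 12 of Balog et al. (2017), in worst-case form, to arbitrary perturbations.

**Proposition 16.** *Let $\xi$ have gap at most $\Delta$ for $\alpha=0$. For any $\phi$, the law $q$ of a maximizer $x^*$ of $\phi+\xi$ satisfies $\operatorname{KL}(q\,\|\,p)\le\Delta$.*

*Proof.* The potential $\ln q$ has partition function $1$. Applying (1) first to $\ln q$ and then to $\phi$,
$$\Delta\ge\mathcal U_0(\ln q)\ge\mathbb E[\ln q(x^*)+\xi(x^*)]=\mathbb E_q[\ln q-\phi]+\mathcal U_0(\phi)\ge\operatorname{KL}(q\,\|\,p).\qquad∎$$

**Corollary 17.** *For every $\epsilon>0$ there is a perturbation of order $2^{O(1/\epsilon)}$ such that, for every $\phi$, one MAP call returns both:*

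- *a value within $O(n^{1/2+\epsilon})$ of $\ln Z$, with probability at least $1-2/n$;*
- *a configuration whose law satisfies $\operatorname{KL}(q\,\|\,p)=O(n^{1/2+\epsilon})$.*

*Proof.* We may assume $\epsilon\le1$. Use Proposition 11 with $j=\lceil3/\epsilon\rceil$. The first claim follows from (4), Markov's inequality and $W\ge n$. The second follows from Proposition 16, since adding a constant to $\xi$ does not change the maximizer. ∎

## 6 Discussion

With full-rank noise, the choice of trick affects only statistical efficiency, and Balog et al. (2017) found the Exponential trick ($\alpha=1$) asymptotically best. With low-rank noise, the sign of $\alpha$ determines the achievable accuracy, and $\alpha=1$ falls in the worst class. Their experiments favored negative $\alpha$ in several low-rank regimes. Theorem 2 shows how large that advantage becomes once the perturbation is also optimized.

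These results concern accuracy given an exact MAP solver. For fixed $j$, the perturbation of Algorithm 1 has polynomially many terms of polynomially bounded size. But its order is a very large constant. Both new perturbations are also dense, and need not preserve structure that makes MAP inference easy, such as attractive couplings. We do not propose them as practical algorithms.

For fixed $k\ge3$ we have not determined the exact Gumbel exponent. It lies between $\frac12+\frac1{2k+2}$ and $\frac12+O(1/\ln k)$, and the $1/\ln k$ arises in the same way as in Rankin's construction of progression-free sets. We also do not know the smallest order with a sublinear Gumbel gap, or whether the factor $\ln 2k$ in the Weibull bound is necessary.

# Appendix

## A The constant-order construction

### A.1 Certificates with small coefficients

For an integer $K\ge1$, a *$K$-variable* is an expression $-K+\sum_{0\le i<\lceil\log_2(2K+1)\rceil}2^iz_i$ in fresh bits $z_i$. It takes every integer value in $[-K,K]$, uses $O(\ln 2K)$ bits, and has norm at most $5K$. Note also that $\|PP'\|\le\|P\|\,\|P'\|$.

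**Proof of Lemma 8(a).** Put $r=\lceil2n^{1/j}\rceil$. We first describe one reduction step.

Let $F$ be an integer polynomial of degree at most $d'\ge1$ in fewer than $2n$ bits, with $\|F\|<2^L$. It has at most $K=(2n)^{d'}$ monomials. Put $Q=2^{\lceil L/r\rceil}$. Expanding the absolute value of each coefficient in base $Q$, and keeping its sign, gives
$$F=\sum_{i=0}^{r-1}Q^iF_i,\qquad\|F_i\|\le(Q-1)K .$$

We claim that, at any binary input, $F=0$ if and only if there are integers $v_0,\dots,v_r$ with $v_0=v_r=0$ and
$$F_i+v_i=Qv_{i+1}\qquad(0\le i<r).$$
If such integers exist, multiplying the equations by $Q^i$ and summing gives $F=0$. Conversely, if $F=0$, take
$$v_i=Q^{-i}\sum_{l<i}Q^lF_l=-\sum_{l\ge i}Q^{l-i}F_l .$$
The second expression shows that $v_i$ is an integer. The first shows that $|v_i|<K$.

Represent $v_1,\dots,v_{r-1}$ by $K$-variables, and set
$$F'=\sum_{i=0}^{r-1}(F_i+v_i-Qv_{i+1})^2 .$$
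Then $F'\ge0$, and $F=0$ exactly when $F'=0$ for some setting of the $O(rd'\ln n)$ new bits. The degree of $F'$ is at most $2d'$. Moreover $\|F'\|\le r(11QK)^2$, so for large $n$,
$$\log_2\|F'\|<2L/r+4d'\log_2n\le n^{-1/j}L+4d'\log_2n .$$

Now take the subset-sum hash and start from $F=h(x)-2^tv$, where $v$ is an $n$-variable. Here $d'=1$, and we may take $L=2n$. Apply the step $j$ times. The total number of new bits is $O(n^{1/j}\ln n)$, which is less than $n$ because $j\ge2$, so every step is permitted. The final polynomial $P$ has degree at most $2^j$, and
$$\log_2\|P\|\le n^{-1}\cdot2n+4(2^j-1)\log_2n\le2^{j+2}\log_2n .\qquad∎$$

**Proof of Lemma 8(b).** Let $V$ be the solution set of $t$ independent, uniformly random affine equations over $\mathbb F_2$. This is a $t$-bit hash. The indicator that the equation $\bigoplus_{l\in H}x_l=a$ is violated equals
$$\tfrac12\Big(1-(-1)^a\prod_{l\in H}(1-2x_l)\Big).$$
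This is an integer polynomial whose monomials of degree $i\ge1$ have coefficients $\pm2^{i-1}$.

Let $r=\lceil\log_2(n+1)\rceil$. Sum the $t$ indicators and delete all monomials of degree above $r$. The resulting polynomial $F$ is congruent modulo $2^r$ to the number of violated equations. That number is less than $2^r$, so $x\in V$ if and only if $2^r$ divides $F(x)$. Also $\|F\|\le K:=n(2n+2)^r$. Hence $P=(F-2^rv)^2$, with $v$ a $K$-variable, is a certificate with the stated parameters. ∎

### A.2 Simulating auxiliary bits

**Proof of Lemma 9.** Let $b$ be binary and $\theta=\|B-b\|_\infty$. Replacing $b$ by $B$ changes each monomial of $G$ by at most $(1+\theta)^d-1\le2^d(\theta+\theta^d)$. Therefore
$$|G(x,B)-G(x,b)|\le M(\theta+\theta^d)\le1+\tfrac12M^2(\theta^2+\theta^{2d}).$$

For the first claim, let $b$ be obtained by rounding each coordinate of $B$ to a nearest element of $\{0,1\}$. Some $B_i$ is at distance $\theta$ from one of $0,1$ and at distance at least $1/2$ from the other. So $\Psi(B)\ge\theta^2$, and the claim follows.

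For the second claim, $\theta\le1/(8MR)$ gives $M(\theta+\theta^d)\le1/4$ and $\Psi(B)\le16R\theta^2\le1/(4M^2)$. The penalty is then at most $1/2$. ∎

**Proof of Lemma 10.** Part (a) follows from Hoeffding's inequality and a union bound.

For (b) we use the lemma of Sauer (1972) and Shelah (1972): if $S'\subseteq\{0,1\}^n$ has more than $\sum_{i<L}\binom ni$ elements, then there are $L$ coordinates on which $S'$ realizes all $2^L$ patterns. Since $\sum_{i<L}\binom ni<(n+1)^L$, this applies with $L=mR$.

Split these coordinates into sets $I_1,\dots,I_R$ of size $m$. Before drawing the signs, fix one representative in $S'$ for each pattern. Choose the representative $x$ such that, for $l\in I_i$,
$$2x_l-1=w_{il}\ \text{ if }b_i=1,\qquad x_l=0\ \text{ if }b_i=0 .$$
This choice depends only on the signs $w_{il}$ with $b_i=1$ and $l\in I_i$. Conditionally on those signs, $x$ is fixed, and each $m(y_i(x)-b_i)$ is a sum of at most $n$ independent uniform signs. Hoeffding's inequality and a union bound finish the proof. ∎

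### A.3 Proof of Proposition 11

*Order and size.* The polynomial $\hat G$ has degree at most $4d$, so $\xi$ has order at most $4dD$.

If $u\ge3$ and $|y|\le u/3$, then $|g(y)|\le u^3/3$. Since $|y_i|\le n$, each $B_i=g^{\circ s}(y_i)$ satisfies $|B_i|,|1-B_i|\le(3n)^D$. It follows that $\Psi(B)\le4R(3n)^{4D}$ and $|G(x,B)|\le M(3n)^{dD}$. Hence $|\xi|\le W$.

*Upper estimate.* By Lemma 9, equation (2) and independence of the hashes,
$$\mathbb Ee^{\xi(x)}\le e\prod_i\mathbb E\,2^{2^i\mathbb 1\{x\in V_i\}}\le e\cdot2^{1+\lfloor\log_2n\rfloor}\le2en .$$
Since $e^U\le\sum_xe^{\phi(x)+\xi(x)}$, this gives $\mathbb Ee^U\le2enZ$.

*Lower estimate.* By (3) and Lemma 9, for binary $b$,
$$\|y(x)-b\|_\infty\le\varepsilon\quad\Longrightarrow\quad\xi(x)\ge G(x,b)-1. \tag{5}$$
Our choice of $m$ makes the failure probability in Lemma 10 at most $1/(4W)$.

Take $S$ from Lemma 3, and put $t=\lfloor\log_2|S|\rfloor-J$. We claim that $\max_S\xi\ge t\ln2-1$ with probability at least $1-1/(2W)$.

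If $t\le0$, fix any $x\in S$, and apply Lemma 10(a) and (5) with $b=0$.

If $t\ge1$, write $t=\sum_it_i2^i$ in binary, and let $V=\bigcap_{i:t_i=1}V_i$. This is a $t$-bit hash, and $|S\cap V|$ has mean at least $2^J$. By Chebyshev's inequality, $|S\cap V|\ge2^{J-1}$ except with probability $4\cdot2^{-J}\le1/(4W)$. Condition on hashes for which this holds.

Each $x\in S\cap V$ has a binary $b$ with $G(x,b)=t\ln2$: set $\sigma_i=t_i$, and for $t_i=1$ choose $z_i$ with $P_i(x,z_i)=0$. By the pigeonhole principle, a single $b$ serves a set $S'\subseteq S\cap V$ with
$$|S'|\ge2^{J-1-R}\ge(n+1)^{mR}.$$
Both $b$ and $S'$ are chosen using only the hashes, so they are independent of the signs $w_{il}$. Lemma 10(b) and (5) now prove the claim.

On the event in the claim, Lemma 3 gives
$$U\ge\ln Z-(J+1)\ln2-\ln(n+1)-1\ge\ln Z-2J,$$
where we used $J\ge4+\log_2(n+1)$. This proves (4).

*The gap.* On every draw, $U\ge\max\phi-W\ge\ln Z-2W$. Together with (4), this gives
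$$\ln Z-2J-1\le\mathbb EU\le\ln Z+\ln(2en).$$
This interval has length at most $3J$.

*Parameters for Lemma 8(a).* Here $R=O(n^{1/j}\ln^2n)$, and $8MR\le n^{2^{j+3}}$ for large $n$. So $\lambda\le j2^{j+3}$. Using $j^2\le2^{j+1}$,
$$4dD\le4\cdot2^{j+1}\cdot3\lambda^2\le3j^22^{3j+9}\le2^{4j+12}.$$
Further, $\ln W=O(\ln n)$ and $m=O(n^{1/2+1/j}\sqrt{\ln n})$. Hence $J=O(n^{1/2+2/j}\ln^{3.5}n)$.

*Parameters for Lemma 8(b).* Here $d=O(\ln n)$, $R=O(\ln^3n)$ and $\lambda=O(\ln^2n)$. So $D=O(\ln^{3.2}n)$, and the order is $O(\ln^{4.2}n)$. Then $\ln W=O(\ln^{5.2}n)$, $m=O(\sqrt n\ln^{2.6}n)$ and $J=O(\sqrt n\ln^{6.6}n)$. ∎

## B Lower bounds on the gap

Let $T_\rho$ be the noise operator, which multiplies the degree-$i$ Fourier component of a function by $\rho^i$. Thus $\mathbb Ef(Y^\rho)=\mathbb E(T_\rho f)(Y)$. For $f$ of degree at most $k$ and $r\ge2$, hypercontractivity gives
$$\|f\|_r\le r^{k/2}\|f\|_2,\qquad\|f\|_2\le e^k\|f\|_1 \tag{6}$$
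(O'Donnell, 2014, Theorems 9.21 and 9.22).

We apply (1) to two kinds of test model.

- The *uniform model on $S$* has $\phi=0$ on $S$ and $\phi=-\infty$ elsewhere. Then $Z=|S|$ and $U=\max_S\xi$.
- The *Gumbel model* has independent Gumbel values $\phi(x)$, drawn independently of $\xi$. Given $\xi$, the full-rank Gumbel trick shows that $U$ is distributed as $n\ln2+A(\xi)+\gamma$. Lemma 4 with a single block gives $\mathbb E\ln Z\le n\ln2+\ell_n$.

### B.1 Proof of Lemma 12

We use the standard second-moment calculation for mixtures (see Ingster & Suslina, 2003). Let $\eta=(1-\rho)/2$. Let $K(x,z)$ be the probability that the noise takes $x$ to $z$, and let $\pi_x(z)=\mathbb E_IK(Y(x,I),z)$. Take an independent copy $I'$ of $I$, and write $y=Y(x,I)$ and $y'=Y(x,I')$. Then
$$\sum_z\frac{\pi_x(z)^2}{K(x,z)}=\mathbb E_{I,I'}\sum_z\frac{K(y,z)K(y',z)}{K(x,z)} .$$
The inner sum factorizes over coordinates. Coordinate $i$ contributes $1$ if $y_i=x_i$ or $y'_i=x_i$. Otherwise $i\in I\cap I'$, and it contributes $(1-\eta)^2/\eta+\eta^2/(1-\eta)\le1/\eta$. The whole expression is therefore at most
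$$\mathbb E\,\eta^{-|I\cap I'|}\le(1+\delta^2/\eta)^n\le\exp\big(2\delta^2n/(1-\rho)\big).$$

Let $\nu(z)=2^n\mathbb E_X\pi_X(z)$ be the density of $Y^\rho$ relative to the uniform distribution. Since $\mathbb E_XK(X,z)=2^{-n}$, the Cauchy–Schwarz inequality gives $\nu(z)^2\le2^n\mathbb E_X[\pi_X(z)^2/K(X,z)]$. Averaging over $z$,
$$\|\nu\|_2^2\le\exp\big(2\delta^2n/(1-\rho)\big). \tag{7}$$

For (a), the Gibbs variational principle and Jensen's inequality give
$$\mathbb Ef(Y^\rho)\le A(f)+\mathbb E\ln\nu(Y^\rho)\le A(f)+\ln\|\nu\|_2^2 .$$

For (b), take $\rho=k/(k+1)$. Then $\rho^{-k}\le e$, and (7) gives $\|\nu\|_2\le e^r$. The function $f^r$ has degree at most $kr$, so
$$\mathbb Ef(Y)^r=\mathbb E\big(T_\rho^{-1}f^r\big)(Y^\rho)\le\|\nu\|_2\,\rho^{-kr}\|f^r\|_2\le e^{2r}\|f\|_{2r}^r .$$
As $r$ is even, $\mathbb Ef(Y)\le(\mathbb Ef(Y)^r)^{1/r}$, and the claim follows. ∎

### B.2 Proof of Proposition 13

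Let $\xi$ satisfy (1) with $\alpha>0$. This means that, for every $\phi$,
$$e^{-\alpha\Delta}Z^{-\alpha}\le\mathbb Ee^{-\alpha U}\le Z^{-\alpha}.$$
Average the left inequality over the Gumbel model, and use $\mathbb EZ^{-\alpha}\ge e^{-\alpha\mathbb E\ln Z}$. This gives
$$\mathbb Ee^{-\alpha A(\xi)}\ge e^{-\alpha(\Delta+\ell_n+\kappa_\alpha)}. \tag{8}$$

For a deterministic function $f$, define
$$\Phi(f)=\mathbb E_Xe^{-\alpha f(X)}+\mathbb E_Ce^{-\alpha(\max_Cf-\ln|C|)} .$$
The right inequality, applied to uniform models on points and on subcubes, gives $\mathbb E\Phi(\xi)\le2$.

Put $\Delta'=\Delta+\ell_n+\kappa_\alpha+(\ln2)/\alpha$. This is positive, since $\kappa_\alpha\ge0$ by Jensen's inequality. We have $\Phi(\xi)=e^{-\alpha A(\xi)}\Phi(\xi-A(\xi))$. If $\Phi(\xi-A(\xi))>e^{\alpha\Delta'}$ held almost surely, (8) would give $\mathbb E\Phi(\xi)>2$. So some realization $f=\xi-A(\xi)$ has $\Phi(f)\le e^{\alpha\Delta'}$. This polynomial of degree at most $k$ satisfies
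$$\mathbb Ee^{f(X)}=1,\qquad\mathbb Ee^{-\alpha f(X)}\le e^{\alpha\Delta'},\qquad\mathbb E\max_Cf\ge\delta n\ln2-\Delta',$$
where the last inequality again uses Jensen's inequality.

The first two properties give $\mathbb P(|f(X)|>\Delta'+u)\le2e^{-au}$ for $u\ge0$. For every positive integer $r$, it follows that
$$\mathbb E(|f(X)|-\Delta')_+^{2r}\le2(2r)!\,a^{-2r}\le(2r/a)^{2r},$$
and so $\|f\|_{2r}\le\Delta'+2r/a$.

Let $Y$ maximize $f$ on $C$. Apply Lemma 12(b) with an admissible $r\le(k+1)\delta^2n+2$. As $e^2<8$,
$$\delta n\ln2\le9\Delta'+\frac{16}{a}\big((k+1)\delta^2n+2\big).$$
Choose $\delta=a/(50(k+1))$. Since $\ln2-0.32>1/3$, we obtain $\Delta'\ge\delta n/27-4/a$, which is the claim. ∎

### B.3 Proof of Proposition 14

Let $\xi$ satisfy (1) with $\alpha=0$. Write $\xi_0=\mathbb E_X\xi(X)$ and $f=\xi-\xi_0$. Let $Y$ maximize $\xi$ on $C$. We will apply Lemma 12 conditionally on $\xi$.

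Uniform models on points, uniform models on subcubes, and the Gumbel model give, respectively,
$$0\le\mathbb E\xi_0\le\Delta,\qquad\mathbb E\xi(Y)\ge\delta n\ln2,\qquad\mathbb EA(\xi)\le\Delta+\ell_n. \tag{9}$$
Let $X'$ be an independent copy of $X$. Uniform models on pairs give
$$\mathbb E\|f\|_1\le\mathbb E|\xi(X)-\xi(X')|=2\,\mathbb E\max\{\xi(X),\xi(X')\}-2\,\mathbb E\xi_0\le2(\Delta+\ln2). \tag{10}$$

**Part (a).** Fix $\xi=\xi_0+\xi_1+\xi_2$, decomposed by Fourier degree, and let $a_i=\mathbb E[\xi_i(Y)\mid\xi]$. Apply Lemma 12(a) with $\rho=1/2$ to both $\xi(x)$ and $\xi(-x)$. This gives
$$\xi_0+|a_1|/2+a_2/4\le A(\xi)+4\delta^2n .$$
Since $a_1+a_2\le4(|a_1|/2+a_2/4)$, we get
$$\mathbb E[\xi(Y)\mid\xi]\le4A(\xi)-3\xi_0+16\delta^2n .$$
By (9), $\delta n\ln2\le4(\Delta+\ell_n)+16\delta^2n$. Taking $\delta=(\ln2)/32$ gives $\Delta+\ell_n\ge n(\ln2)^2/256\ge n/600$.

**Part (b).** Take $\delta=n^{-k/(2k+2)}$ and $\rho=1-8\delta$. Let $r$ be the least positive even integer with $r\ge(k+1)\delta^2n$. Then $r=O(n^{1/(k+1)})$, so $\delta r^{k/2}=O(1)$.

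Fix $\xi$ and put $g=f-T_\rho f$. Parseval's identity gives $\|g\|_2\le k(1-\rho)\|f\|_2$. By Lemma 12(b) and (6),
$$\mathbb E[g(Y)\mid\xi]\le e^2(2r)^{k/2}\cdot8k\delta\cdot e^k\|f\|_1=O(\|f\|_1).$$
By Lemma 12(a), $\mathbb E[(T_\rho\xi)(Y)\mid\xi]\le A(\xi)+\delta n/4$. Since $\xi=T_\rho\xi+g$, equations (9) and (10) yield
$$\delta n(\ln2-\tfrac14)\le\ell_n+O(\Delta+1).$$
The claim follows because $\delta n=n^{1/2+1/(2k+2)}$.

**Part (c).** We use Markov's polynomial inequality in a noise parameter, following Filmus et al. (2016) and Eskenazis & Ivanisvili (2020). It states that a polynomial $P$ of degree at most $k$ on $[0,1]$ satisfies $\max\|P'\|\le2k^2\max\|P\|$. By duality, this holds for values in any normed space. Iterating, the coefficient of $u^i$ in $P(u)$ has norm at most $\frac{(2k^2)^i}{i!}\max\|P\|$.

Fix $\xi$, extend $f$ multilinearly, and consider
$$P(u)=f\big((1-u)X+uX'\big)\in L^1(X,X').$$
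For $u\in[0,1]$, let $X''_l$ equal $X'_l$ with probability $u$ and $X_l$ otherwise, independently over $l$. Then $X''$ is uniform and $P(u)=\mathbb E[f(X'')\mid X,X']$. Hence $\|P(u)\|_1\le\|f\|_1$.

Write $\partial_Hf$ for the mixed partial derivative in the coordinates $H$. The coefficient of $u^i$ in $P$ is
$$\sum_{|H|=i}\partial_Hf(X)\prod_{l\in H}(X'_l-X_l).$$
As a function of $X'$, this has degree at most $i$, and its Fourier coefficients of degree $i$ are the $\partial_Hf(X)$. By Parseval's identity and (6), both applied in $X'$,
$$\mathbb E_X\Big(\sum_{|H|=i}\partial_Hf(X)^2\Big)^{1/2}\le\frac{(2ek^2)^i}{i!}\|f\|_1 .$$

Taylor expansion at $X$ gives
$$\max_Cf-f(X)\le\sum_{\emptyset\ne H\subseteq I}2^{|H|}|\partial_Hf(X)| .$$
Now $\mathbb P(H\subseteq I)=\delta^{|H|}$, there are at most $n^i$ sets of size $i$, and $\mathbb E_Xf(X)=0$. The Cauchy–Schwarz inequality therefore gives
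$$\mathbb E_C\max_Cf\le\sum_{i\ge1}(2\delta\sqrt n)^i\frac{(2ek^2)^i}{i!}\|f\|_1=\big(e^{4ek^2\delta\sqrt n}-1\big)\|f\|_1 .$$
For $\delta=1/(12k^2\sqrt n)$, the right side is at most $2\|f\|_1$. Averaging over $\xi$ and using (9) and (10),
$$\delta n\ln2-\Delta\le4(\Delta+\ln2).$$
This implies $\Delta\ge\sqrt n/(90k^2)-1$. ∎

### B.4 Proof of Proposition 15

Write $x^{\oplus i}$ for $x$ with coordinate $i$ flipped. We use the following theorem (OpenAI, 2026). If $P$ has degree at most $k$, where $1\le k\le n$, and $F=\operatorname{sgn}P$ with $\operatorname{sgn}0=1$, then
$$\sum_{i=1}^n\mathbb P\big(F(X)\ne F(X^{\oplus i})\big)\le8k\sqrt n .$$

Put $N=\lfloor\sqrt n/(4k)\rfloor$ and $m=\lfloor N^{1-\beta}\rfloor$. Let $S$ consist of $X$ and $m$ distinct neighbors of $X$, chosen uniformly. Let $S'$ consist of $N$ independent uniform points.

Fix $\xi$ and $u>0$. Let $V=\{x:e^{\beta\xi(x)}>u\}$ and $\mu=\mathbb P(X\in V)$. Apply the theorem to $P=\ln u-\beta\xi$. For a uniformly random coordinate $i$, it gives
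$$\mathbb P(X\notin V,\ X^{\oplus i}\in V)\le4k/\sqrt n\le1/N .$$
This probability is also at most $\mu$. On the other hand,
$$\mathbb P(S'\cap V\ne\emptyset)=1-(1-\mu)^N\ge\tfrac12\min\{N\mu,1\}.$$
A union bound over the $m$ neighbors therefore gives
$$\mathbb P(S\cap V\ne\emptyset)\le\mathbb P(X\in V)+\frac{2m}N\,\mathbb P(S'\cap V\ne\emptyset).$$

Integrating over $u$ and averaging over $\xi$,
$$\mathbb E\max_Se^{\beta\xi}\le\mathbb Ee^{\beta\xi(X)}+\frac{2m}N\,\mathbb E\max_{S'}e^{\beta\xi}.$$
Suppose $\xi$ satisfies (1). Applied to uniform models, (1) shows that the left side is at least $(m+1)^\beta\ge N^{\beta(1-\beta)}$. It also shows that the right side is at most $e^{\beta\Delta}(1+2mN^{\beta-1})\le3e^{\beta\Delta}$. Taking logarithms proves the claim. ∎
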